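# Estimating the Effects of Weight Gain on Mortality Without a Bound on the Preclinical Period

Claude

*Autonomous unpublished manuscript*

**Abstract:** How long would a cohort have lived had its members been kept from gaining weight? Observational answers are distorted by undiagnosed disease, which affects both weight and survival. Robins showed that g-estimation of a joint structural nested model removes this distortion if (i) an upper bound on the preclinical period is known and (ii) the model parameters are identified. We remove (i) and replace (ii) by explicit conditions. Our comparability assumption is strictly weaker than his. It says that, beyond some horizon, the remaining confounding is due to a latent disease stage with finitely many values. Neither the horizon nor the number of stages need be known for identification, and the preclinical period may be unbounded. No instrument, proxy or parametric dose-response model is needed. A continuous exposure accommodates any finite number of stages. For a linear dose response and at most $R$ stages, $R^2+1$ exposure levels suffice and $R^2$ do not. When either the horizon or the number of stages is specified, we give a root-$n$ consistent, asymptotically normal estimator that learns the other. For continuous exposures the results extend to administrative censoring.

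## 1 Introduction

Imagine that a cohort of young adults had been placed on a diet that stopped anyone from exceeding his baseline weight. We wish to estimate, from medical records, the mean utility $E[Y_0]$ (quality-adjusted survival, say) that the cohort would then have had. The chief obstacle is reverse causation. A person with an undiagnosed cancer tends both to gain little weight and to die early.

Robins [1, Section 3.2.3] combined a structural nested failure time model (SNFTM) for the time to diagnosis or death with a structural nested mean model (SNMM) for the utility. His main result is that g-estimation then gives a consistent and asymptotically normal (CAN) estimator of $E[Y_0]$. It has two provisos:

(i) Every preclinical illness that affects weight must surface within $\zeta$ months, and $\zeta$ must be known.

(ii) The model parameters must be identified. He shows that positivity does not ensure this, and that enlarging the models can destroy identification.

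This paper addresses both. Robins' assumptions imply that, at the true parameter, exposure is independent of a transformed failure time whenever that time is large. Independence says that a joint distribution has rank one. We show that any finite rank will do. In a population that ages, a continuous error in the dose-response curve turns finite rank into infinite rank. It is therefore unnecessary to find subjects who are certainly free of preclinical disease.

Earlier approaches need other information. The lagged g-formula [1, Theorem A4; 2] needs a bounded preclinical period and a still longer latent period for the effect of exposure. Selective ignorability [3] needs a subgroup without confounding, and doubly robust estimation of SNFTMs [4] assumes no unmeasured confounding. Effects under a categorical unmeasured confounder have been identified from proxies or multiple treatments [5, 6], and from Gaussian mixture noise with piecewise affine mechanisms [7]. Jun and Zincenko [8] give a sensitivity analysis for such confounders. Kitamura and Laage [9] identify mixtures of regressions with unknown error laws from the whole conditional distribution. Here only a tail or a window of that distribution is used, and the mixture components are never recovered. The fact that a finite latent variable produces low rank is well known [10, 11]. Our contribution is to show that low rank determines a structural nested model.

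Section 2 gives the data, models and comparability assumptions. Section 3 treats identification and estimation, Section 4 censoring, and Section 5 limitations. The theorems are proved in Appendices 1 and 2.

## 2 The overall effect of preventing weight gain

### 2.1 The Data

We observe $n$ independent, identically distributed subjects. For months $m=0,\dots,K$, the bounded exposure $A(m)\ge0$ is the amount by which body mass index exceeds its previous maximum. The indicator $\Xi(m)$ records whether that maximum was reached, so $\Xi(m)=0$ implies $A(m)=0$. Let $X>0$ be the time to the earlier of death and diagnosis of a chronic disease, and let $Y$ be the utility.

The history $H_m$ contains the covariates and exposures preceding $A(m)$, together with $\Xi(m)$ and $I(X>m)$. A history is *eligible* if $\Delta_m\equiv\Xi(m)I(X>m)=1$, an event of positive probability.

Let $X_m$ and $Y_m$ be the counterfactual responses when further gain is prevented in months $m,\dots,K$, and put $V_m=X_m-m$. Follow-up continues after month $K$. Until Section 4, $X$ is uncensored. We assume that $X$ has all moments and that the utilities are integrable. Statements about a value $(h,a)$ of $(H_m,A(m))$ are meant almost everywhere.

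### 2.2 The Joint Structural Nested Model

Let $\rho_m=\rho_m(A(m),H_m)\in(0,\bar\rho]$ and let $c_m=c_m(A(m),H_m)\in\mathbb R^J$ be bounded, with $\rho_m(0,h)=1$ and $c_m(0,h)=0$. Let $b:\mathbb R\to\mathbb R^J$ be a known function of at most polynomial growth. Define

$$
V_m(\rho)=X-m+\sum_{j=m}^K(\rho_j-1)\min\{(X-j)_+,1\},\qquad
Y_m(\rho,c)=Y-\sum_{j=m}^K c_j^Tb\{V_j(\rho)\}.
$$

A *model* is any set of pairs $(\rho,c)$. It need not be parametric. We assume throughout that it contains a true pair for which, for every $m$:

**Assumption (i):** $V_m(\rho)$ and $V_m$ have the same law given $(H_m,A(m))$.

**Assumption (ii):** $E[Y_m(\rho,c)\mid H_m,A(m),V_m(\rho)=x]=E[Y_m\mid H_m,A(m),V_m=x]$.

These are Eqs. (28)–(31) of [1], with $\exp(\omega)=\rho_m$ during month $m$ and $\gamma_m=c_m^Tb$. Rank preservation is not assumed. They imply $E[Y_0]=E[Y_0(\rho,c)]$. Considering the cases $X\le m+1$ and $X>m+1$ shows that, when $X>m$ and $x>\rho_m$,

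$$
V_m(\rho)>x\iff V_{m+1}(\rho)>x-\rho_m. \tag{1}
$$

### 2.3 Unmeasured Confounding by Preclinical Disease

Let $U(m)$ indicate that a disease able to affect weight has begun by month $m$. Robins makes two assumptions. *Realistic comparability* (RC) says that $A(m)$ is independent of $(V_m,Y_m)$ given an eligible $H_m$ and $U(m)=0$. *Clinical detection* (CD) says that $V_m>\zeta$ implies $U(m)=0$, for a known $\zeta$. We replace both by the following.

**Latent Stage (LS) Assumption:** There are a finite $\zeta\ge0$ and unobserved variables $Z(m)$, with $r_m<\infty$ values, such that on eligible histories

$$
A(m)\perp (V_m,Y_m)\mid H_m,\ Z(m),\ V_m>\zeta .
$$

Two special cases are of interest.

**Case 1: A bounded preclinical period.** RC and CD imply LS with $r_m=1$. Indeed, the independence in RC survives conditioning on $V_m>\zeta$, after which CD makes the condition $U(m)=0$ redundant.

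**Case 2: An unbounded preclinical period.** Suppose comparability holds given the disease history $(U(0),\dots,U(m))$. This history has at most $m+2$ values, so LS holds with $\zeta=0$, however long the disease stays hidden.

Fix $m$ and an eligible $h$, and omit them from the notation. Discard stages of probability zero given $h$ and $V_m>\zeta$. Let

$$p_z(a)=P\{Z(m)=z,\ V_m>\zeta\mid h,a\},$$

and let $\mathcal P$ be the span of the functions $p_z$. Let $F_z$ and $S_z$ be the law and survival function of $V_m$ given $h$, $Z(m)=z$ and $V_m>\zeta$. Put $G_z(dx)=E[Y_m;V_m\in dx\mid h,Z(m)=z,V_m>\zeta]$. By LS, (i) and (ii), on $x>\zeta$,

$$
\begin{aligned}
P\{V_m(\rho)\in dx\mid h,a\}&=\sum_zp_z(a)F_z(dx),\\
E[Y_m(\rho,c);V_m(\rho)\in dx\mid h,a]&=\sum_zp_z(a)G_z(dx).
\end{aligned}\tag{2}
$$

### 2.4 A Simplified Description of the Method

With $r$ stages, some nonzero polynomial $g$ of degree at most $r$ satisfies $E[g(A(m))p_z(A(m))\mid h]=0$ for all $z$. By (2), for all bounded functions $q_1,q_2$ of $V_m(\rho)$,

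$$
E\big[g(A(m))\,I\{V_m(\rho)>\zeta\}\{q_1+q_2Y_m(\rho,c)\}\mid h\big]=0 .
$$

When $r=1$, $g$ is an exposure residual and this is Robins' estimating equation. More stages call for a residual of higher degree.

The difficulty is that the stages are unknown, so a false effect might be explained away by a different set of stages. By (1), an error in $\rho_m$ translates the survival curve at each dose by a dose-dependent amount. We shall show that two finite-dimensional families of survival curves can be linked by only finitely many different translations. A continuous error that is zero at dose zero must then be zero at every dose.

## 3 Estimation of the effect of the intervention

### 3.1 Identification

A quantity is *identified* if it is the same under any two joint laws that satisfy the stated assumptions and give the same observed law. The two may differ in $\zeta$, $r_m$ and $Z(m)$.

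**Ageing (AG) Assumption:** Given eligible $(h,a)$, $X$ is unbounded and $E[e^{sX}\mid h,a]<\infty$ for every $s$.

This concerns only the observed law. It holds if the hazard is locally bounded and tends to infinity with age.

Call the difference between the functions $\rho_m$ of two members of the model a $\rho$-*contrast*, and define $c$-contrasts likewise. Let $R\le\infty$ be a bound on the $r_m$. When $R=\infty$, "at most $R$", "at most $R^2$" and "at most $R^J$" all mean "finite".

**Dose Variation (DV) Assumption:** Given eligible $h$, a $\rho$-contrast that almost surely takes at most $R^2$ values is almost surely zero. The same holds for a $c$-contrast that takes at most $R^J$ values.

Contrasts vanish at $a=0$. Hence DV holds in each of the following settings, with arbitrary dependence on $h$.

- (a) $R=1$ and $P\{A(m)=0\mid h\}>0$. This is the positivity assumption of [1], and the dose response is unrestricted.
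- (b) $R=\infty$, the support of $A(m)$ given $h$ is an interval containing $0$, and the contrasts are continuous in $a$.
- (c) $R<\infty$, the contrasts are linear in $a$, and $A(m)$ has more than $\max(R^2,R^J)$ support points given $h$.

Two more conditions are needed only for the utility.

**Prognostic Distinctness (PD) Assumption:** For all nonzero complex vectors $e$ and $w$, the measure $e^Tb(x)\sum_zw_zF_z(dx)$ is nonzero on every interval $(t,\infty)$, $t\ge\zeta$.

For one stage, PD says that the components of $b$ are linearly independent on each tail. This excludes the unidentified model (44) of [1]. For linearly independent polynomials $b$ and continuous $V_m$, it says that the tails of the $F_z$ are linearly independent.

**Extrapolation (EX) Assumption:** A month-$m$ $c$-contrast that vanishes almost surely on $\{X>m\}$ vanishes almost surely.

As in [1], effects of exposure after diagnosis are obtained by extrapolation. EX is automatic if the diet is lifted at diagnosis, so that $A(m)$ is coded as zero thereafter.

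**Theorem 1:** *Suppose LS holds with $r_m\le R$, and AG and DV hold.*

*(a) Each $\rho_m$ is identified on $\{X>m\}$, and the law of $X_0$ is identified.*

*(b) If PD and EX also hold, each $c_m$ and $E[Y_0]$ are identified.*

In Case 2 with a continuous dose, the law of $X_0$ is thus identified without any form of CD, and with no knowledge of how disease affects weight. This is compatible with the non-identification result in [1, Section 3.2.4], which allows an arbitrary quantile-quantile function in place of the translation (1).

### 3.2 Can the Conditions Be Dropped?

In the three examples below $K=0$, there are no covariates, and the model is $\rho_0=1+\psi a$, $c_0=\beta a$, $b=1$, with $0\le\psi\le1$. By Theorem 1, $R^2+1$ exposure levels suffice for this model.

**$R^2$ levels do not suffice.** Let $R\ge2$, let $i,j$ be independent and uniform on $\{0,\dots,R-1\}$, and put $A=i+Rj$. Let $W$ be an independent Gompertz variable and $X=Y=W+R^2-i$. One explanation of these data has no effect: $X_0=Y_0=X$, with stage $i$. Another has $(\psi,\beta)=(1,-1)$ and

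$$X_0=Y_0=X+A=W+R^2+Rj,$$

with stage $j$. Both satisfy AG, and LS with $\zeta=0$ and $R$ stages. Both satisfy PD, because distinct translates of a Gompertz law have different orders of decay. Their values of $E[Y_0]$ differ by $(R^2-1)/2$.

**AG cannot be dropped, even under RC and CD.** Let $A$ be uniform on $[0,1]$, let $X-1$ be an independent exponential variable, and let $Y=X$. For any $\psi$, take $\beta=-\psi$, $X_0=Y_0=X+\psi A$ and $U(0)=I(X_0\le2)$. By lack of memory, RC and CD hold with $\zeta=2$.

**PD cannot be dropped.** Let $A$ be uniform on $[0,1]$, let $Y$ be binary with $E[Y\mid A]=A$, and let $X$ be an independent Gompertz variable. Take $X_0=X$. Then LS holds with $\beta=0$, $Y_0=Y$ and stage $Y_0$. It also holds with $\beta=1$, $Y_0=0$ and one stage.

### 3.3 G-estimation

As in [1], we now take a parametric model $\rho_m(a,h;\psi)$, $c_m(a,h;\beta)$. Write $\theta=(\psi,\beta)\in\Theta$, with true value $\theta^*$, and write $V_m(\psi)$ and $Y_m(\theta)$. In DV and EX, directional derivatives of $\rho_m$ and $c_m$ at $\theta^*$ now also count as contrasts. We take $\zeta$ to be a whole number of months.

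**Full Rank (FR) Assumption:** Given eligible $h$, the $r_m$ functions $p_z$ are linearly independent. The $2r_m$ measures $F_z(dx)$ and $S_z(x)\,dx$ are linearly independent on every $(t,\infty)$, $t\ge\zeta$.

For one stage FR follows from AG, since a dependence would make the tail exponential.

Let $u_t(x)=\exp\{-1/(x-t)\}$ for $x>t$ and $u_t(x)=0$ otherwise. Define the square-summable vectors

$$\phi(a)=(2^{-k}e^{-ka})_{k\ge0},\qquad q_t(x)=(2^{-k}u_t(x)^k)_{k\ge1}.$$

Let $Q_m(\theta)$ stack the two blocks $q_t\{V_m(\psi)\}$ and $Y_m(\theta)q_t\{V_m(\psi)\}$. Suppressing $t$, put

$$
\Phi_m(\theta)=\phi(A(m))Q_m(\theta)^T,\qquad M_m(h;\theta)=E[\Phi_m(\theta)\mid H_m=h].
$$

We use the Frobenius inner product and norm for these infinite matrices. Let $\delta_s(M)$ be the distance from $M$ to the matrices of rank at most $s$.

A *candidate* is a pair $(t,\mathbf s)$ with $\mathbf s=(s_0,\dots,s_K)$. The analyst uses one of two lists.

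- If $\mathbf r=(r_0,\dots,r_K)$ is specified and $\zeta$ is unknown, the list is $(0,\mathbf r),(1,\mathbf r),\dots$.
- If $\zeta$ is specified and $\mathbf r$ is unknown, the list consists of all $(\zeta,\mathbf s)$ with $1\le s_m\le R$, in order of increasing $\sum_ms_m$.

Case 1 uses the first list with $r_m=1$. Case 2 uses the second with $\zeta=0$. In neither case is a bound on the preclinical period supplied.

Split the sample into halves, with averages $\mathbb P_1$ and $\mathbb P_2$.

**Step 1.** Obtain regression estimates $\widehat M_m$ from the first half. Select the first candidate for which

$$\widehat C(\theta)=\mathbb P_1\sum_m\Delta_m\,\delta_{s_m}\{\widehat M_m(H_m;\theta)\}$$

has infimum at most $n^{-1/4}$. Let $\widetilde\theta$ attain that infimum to within $1/n$.

**Step 2.** Let $\widehat\Pi$ and $\widehat\Gamma$ project onto the orthogonal complements of the column and row spaces of a best rank-$s_m$ approximation to $\widehat M_m(h;\widetilde\theta)$. With $1_k$ the $k$th unit vector, put

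$$
\widehat D_{mk}(h)=n^{1/4}\,\widehat\Pi\{\widehat M_m(h;\widetilde\theta+n^{-1/4}1_k)-\widehat M_m(h;\widetilde\theta)\}\widehat\Gamma,\qquad
\widehat\Psi_k(\theta)=\sum_m\Delta_m\langle\widehat D_{mk}(H_m),\Phi_m(\theta)\rangle .
$$

**Step 3.** Compute $\widetilde\theta-\{\mathbb P_2\partial_\theta\widehat\Psi(\widetilde\theta)\}^{-1}\mathbb P_2\widehat\Psi(\widetilde\theta)$. Exchange the halves, repeat, and average to obtain $\widehat\theta$. Let $\widehat\mu$ be the sample mean of $Y_0(\widehat\theta)$.

If a step is undefined, the estimator may be set arbitrarily. The coordinates of $\widehat\Pi\phi(A(m))$ play the role of the residual $g$ in Section 2.4. The selection in Step 1 follows the idea of Andrews [12], and the sample splitting follows [13].

We use four regularity conditions.

**(R1)** $\Theta$ is compact and convex, with $\theta^*$ in its interior. The functions $\rho_m,c_m$ have two bounded continuous derivatives in $\theta$, and $b$ is twice continuously differentiable. The suprema over $\Theta$ of $|Y_m(\theta)|$ and of the norms of its first two derivatives have bounded second moments given $H_m$.

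**(R2)** No parameter is redundant. That is, the maps $\psi\mapsto(I(X>m)\rho_m)_m$ and $\beta\mapsto(c_m)_m$ into $L^2$ are injective, and so are their derivatives at $\theta^*$.

**(R3)** For each candidate $t\le\zeta$, the $r_m$th singular value of $M_m(h;\theta^*)$ is bounded away from zero over eligible $h$.

**(R4)** For each candidate $t\le\zeta$, the supremum of $\|\widehat M_m-M_m\|$ over $m$, $\theta$ and eligible $h$ is $o_p(n^{-1/4})$.

Condition (R4) is a rate condition of the usual kind on regressions of observed variables. It replaces the parametric exposure model of [1]. For finite-valued histories, (R3) follows from Part 1 of Appendix 2. In that case stratum means satisfy (R4) at rate $n^{-1/2}$, by the standard chaining bound for Lipschitz parametric classes.

**Theorem 2:** *Suppose the assumptions of Theorem 1(b), FR and (R1)–(R4) hold. With either list, a fixed candidate $(t^*,\mathbf r)$ with $t^*\le\zeta$ is selected with probability tending to one. Moreover*

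$$
\begin{aligned}
\sqrt n(\widehat\theta-\theta^*)&=-n^{-1/2}\sum_{i=1}^n\Omega^{-1}\Psi_i+o_p(1),\\
\sqrt n(\widehat\mu-E[Y_0])&=n^{-1/2}\sum_{i=1}^n\Big\{Y_{0i}(\theta^*)-E[Y_0]-E[\partial_\theta Y_0(\theta^*)]^T\Omega^{-1}\Psi_i\Big\}+o_p(1),
\end{aligned}
$$

*where $\Psi$ has mean zero and finite variance and $\Omega$ is positive definite. Both are defined in (5). In particular, $\widehat\theta$ and $\widehat\mu$ are CAN.*

Identification and nonsingularity of $\Omega$ are conclusions here. In Case 1, DV follows from positivity and FR from AG.

**An example in which RC and CD cannot both hold.** Let $Z$ be a baseline stage with $r>1$ values. Given $Z=z$, let $X_0$ have survival function $\exp\{-\lambda_z(e^{\alpha x}-1)\}$, with $\alpha>0$ and distinct $\lambda_z>0$. Let $Y_0$ be any bounded utility. While the subject is undiagnosed, draw exposures independently from a law $P_z$, and set them to zero afterwards. Take the $P_z$ linearly independent, with positive densities on $[0,1]$. Take $b$ to consist of linearly independent polynomials, and the contrasts to be continuous in dose.

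Define $X,Y$ by $V_0(\rho)=X_0$ and $Y_0(\rho,c)=Y_0$, and put $V_m=V_m(\rho)$, $Y_m=Y_m(\rho,c)$. On $\{X>m\}$ we have $V_m=X_0-\sum_{j<m}\rho_j$, and $Y_m$ is a function of $(X_0,Y_0,H_m)$. So LS holds with $\zeta=0$, as do AG, DV and EX. The $2r$ functions $S_z,S_z'$ have different orders of decay, which gives PD and FR. Yet (2) has rank $r$ on every tail. By Case 1, no choice of $U$ and $\zeta$ satisfies RC and CD. Thus LS is strictly weaker.

## 4 Censoring

Suppose follow-up ends at $K+1+\kappa$, where $\max(\zeta,\bar\rho)<\kappa<\infty$, and $Y$ is recorded then. A censored subject has $V_m(\rho)>\kappa$ for every $\rho$. Hence $\min\{V_m(\rho),\kappa\}$ is always observed. This is a form of the artificial censoring used in [1, Section 4]. We take $b$ constant on $[\kappa,\infty)$, so that $Y_m(\rho,c)$ is observed too.

In PD and FR, replace $(t,\infty)$ by $(t,\kappa)$, $\zeta\le t<\kappa$. Use only candidates with $t<\kappa$. Let $u_t$ be twice continuously differentiable, zero up to $t$, one from $\kappa$ on, and with positive derivative in between. Finally, replace AG by a local condition.

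**Local Ageing (LA) Assumption:** For eligible $(h,a)$, $P(V_m>\zeta\mid h,a)>0$. No mixture of the $S_z$ solves a nontrivial homogeneous linear differential equation with constant coefficients on any subinterval of $(\zeta,\kappa)$.

LA excludes survival curves that are locally exponential polynomials. Mixtures of Gompertz laws satisfy it, because they are analytic and decay faster than every exponential.

**Theorem 3:** *With these changes, and in setting (b) of DV, Theorems 1 and 2 hold for censored data, except that the law of $X_0$ is replaced by that of $\min(X_0,\tau)$. Here $\tau$ is the essential infimum of $\kappa+\sum_j\rho_j$ among censored subjects.*

Identification therefore does not depend on observing extreme ages. Any nonempty window $(\max(\zeta,\bar\rho),\kappa)$ is enough.

## 5 Limitations

Like [1], we rely on the form of the joint model to extrapolate to subjects with $V_m\le\zeta$. We also require $\gamma_m$ to depend on $V_m$ through the finite list $b$. Follow-up must extend more than $\zeta$ months past the last month of intervention, whereas [1] covers later months by parametric extrapolation when that is identified. Neither (R4) nor a correct parametric exposure model implies the other.

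Theorem 1 allows both $\zeta$ and $\mathbf r$ to be unknown, but our estimator needs one of them. Its limit theory holds for each fixed law. We do not claim uniformity near laws at which stages merge, or efficiency.

## Appendix 1: Proofs of Identification

In both appendices $\kappa=\infty$ denotes the uncensored case. We begin with two algebraic lemmas.

Let $\mathbb G$ be an additive subgroup of $\mathbb R$. Let $\mathbb A$ be the ring of finite real combinations of symbols $T_s$, $s\in\mathbb G$, with $T_sT_{s'}=T_{s+s'}$. The *degree* of a nonzero element is the largest $s$ that occurs in it. Degrees add under multiplication. So $\mathbb A$ has a field of fractions $\mathbb K$, to which the degree extends.

**Lemma A1:** *Let $\mathcal V,\mathcal W$ be real subspaces of a $\mathbb K$-vector space, of real dimensions at most $r,r'$. Then $T_d\mathcal V\cap\mathcal W\ne\{0\}$ for at most $rr'$ values of $d$.*

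**Proof:** Let $d_1,\dots,d_N$ be distinct, with $0\ne v_i\in\mathcal V$ and $T_{d_i}v_i\in\mathcal W$. Since $\mathbb K$ is infinite, some $\mathbb K$-linear functional $\ell$ is nonzero at every $v_i$. Elements of $\mathbb K$ with distinct degrees are linearly independent over $\mathbb R$. So the nonzero elements of $\ell(\mathcal V)$ have at most $r$ degrees, and those of $\ell(\mathcal W)$ at most $r'$. Since $d_i=\deg\ell(T_{d_i}v_i)-\deg\ell(v_i)$, we get $N\le rr'$. ∎

The next lemma is a form of the known finiteness of the eigenvalues of a rectangular matrix pencil [14].

**Lemma A2:** *Assume PD with $r$ stages, and let $N_1,\dots,N_r$ be finite signed measures on $(t,\kappa)$, $t\ge\zeta$. At most $r^J$ vectors $e\in\mathbb C^J$ satisfy, for some $w\ne0$,*

$$e^Tb(x)\sum_zw_zF_z(dx)=\sum_zw_zN_z(dx)\quad\text{on }(t,\kappa). \tag{3}$$

**Proof:** All the measures involved lie in a finite-dimensional space. In a basis of that space, (3) says that $w$ is in the kernel of a matrix with $r$ columns and entries affine in $e$. The admissible $e$ are thus the common zeros of its $r\times r$ minors, which have degree at most $r$.

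By PD and compactness of unit spheres, the left side of (3) has total variation at least $\epsilon|e||w|$ for some $\epsilon>0$. The right side has total variation at most $C|w|$. So the zero set is bounded. A bounded algebraic subset of $\mathbb C^J$ is finite. By Bézout's inequality, a finite set defined by polynomials of degree at most $r$ has at most $r^J$ points. ∎

**Theorem A3:** *Let the true pair $(\rho,c)$ satisfy the assumptions of Theorem 1(a), or their versions in Theorem 3. Let $(\rho',c')$ be any member of the model.*

*(a) Suppose that, for each $m$ and eligible $h$, the functions $x\mapsto P\{V_m(\rho')>x\mid h,a\}$ lie in a space $\mathcal W$ of dimension at most $R$ on some interval $(t,\kappa)$. Then $\rho'_m=\rho_m$ almost surely on $\{X>m\}$ for all $m$.*

*(b) Assume also PD and EX. Suppose that, for each $m$ and eligible $h$, there are finite signed measures $\widetilde G_z$ on some $(t,\kappa)$ such that*

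$$E[Y_m(\rho,c');V_m(\rho)\in dx\mid h,a]=\sum_zp_z(a)\widetilde G_z(dx).$$

*Then $c'_m=c_m$ almost surely for all $m$.*

**Proof of (a):** We use backward induction. Suppose the claim holds for all $j>m$, so that $V_{m+1}(\rho')=V_{m+1}(\rho)$. If $\Xi(m)=0$ then $\rho'_m=\rho_m=1$. So fix an eligible $h$, and enlarge $t$ so that $t\ge\max(\zeta,\bar\rho)$. Put

$$d(a)=\rho'_m(a,h)-\rho_m(a,h),\qquad S(x\mid a)=P\{V_m(\rho)>x\mid h,a\}.$$

Let $T_s$ act on functions by $T_sf(x)=f(x-s)$. By (1),

$$P\{V_m(\rho')>x\mid h,a\}=S(x-d(a)\mid a),\qquad x>t. \tag{4}$$

Thus $T_{d(a)}S(\cdot\mid a)\in\mathcal W$. By (2), $S(\cdot\mid a)=\sum_zp_z(a)S_z$ beyond $\zeta$. The vector $p(a)$ is nonzero by AG or LA.

*Uncensored case.* Identify functions that agree for all large $x$. They form a module over $\mathbb A$, with $\mathbb G=\mathbb R$. Its tensor product with $\mathbb K$ is a $\mathbb K$-vector space. A function has zero image there exactly when a nonzero element of $\mathbb A$ annihilates it.

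We claim that $S=S(\cdot\mid a)$ has nonzero image. The difference $V_m(\rho)-X$ is bounded. Hence AG gives $S>0$ and $e^{sx}S(x)\to0$ for every $s$. Suppose $\sum_{i=0}^k\alpha_iS(x+s_i)=0$ for large $x$, with $s_0<\dots<s_k$ and all $\alpha_i\ne0$. Positivity forces $k\ge1$. Monotonicity then gives $S(x+s_0)\le CS(x+s_1)$ for large $x$. Iterating,

$$S\{x_0+l(s_1-s_0)\}\ge C^{-l}S(x_0),\qquad l=1,2,\dots,$$

which contradicts the decay of $S$. This proves the claim.

Apply Lemma A1 to the images of $\mathrm{span}(S_z)$ and $\mathcal W$. It shows that $d(a)$ almost surely takes at most $R^2$ values. By DV, $d=0$.

*Censored case.* Suppose $d$ is not identically zero on the support of the exposure. By continuity it takes every value between $0$ and some $\eta\ne0$. We may take $|\eta|<\kappa-t$. Let $\mathcal I=(t+|\eta|,\kappa)$, and regard $\mathcal W$ as a subspace of $L^1(\mathcal I)$ with basis $W_1,\dots,W_{r'}$.

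Consider those $y$ between $0$ and $\eta$ for which $T_y\sum_z\alpha_zS_z\in\mathcal W$ for some probability vector $\alpha$. They form a dense set, because the inclusion following (4) holds for a set of $a$ dense in the support. They form a closed set, because the simplex is compact, translation is continuous in $L^1$, and $\mathcal W$ is closed. Hence every $y$ between $0$ and $\eta$ qualifies.

Put $N=rr'$, take $s$ small with the sign of $\eta$, and write $T=T_s$. For $i=0,\dots,N$ choose a probability vector $\alpha^i$ and a real vector $w^i$ with

$$T^i\sum_z\alpha^i_zS_z=\sum_kw^i_kW_k\quad\text{almost everywhere on }\mathcal I.$$

Now take $\mathbb G=s\mathbb Z$, and form the quotient of $\mathbb K^{r+r'}$ by the span of the vectors $f_i=(T^i\alpha^i,-w^i)$. Apply Lemma A1 to the images of $\mathbb R^r\times\{0\}$ and $\{0\}\times\mathbb R^{r'}$. There are $N+1$ distinct translations, so some $(\alpha^i,0)$ has zero image. By Cramer's rule,

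$$\pi(T)(\alpha^i,0)=\sum_j\pi_j(T)f_j$$

for real polynomials $\pi\ne0$ and $\pi_j$ of degree at most $L=N(N+1)$. Substitute the functions $S_z,W_k$ for the coordinate vectors. We find that $\pi(T)\sum_z\alpha^i_zS_z=0$ almost everywhere on $\mathcal I$, except within $L|s|$ of its ends.

Write $\pi(T)=\sum_{k=0}^L\nu_k\{(1-T)/s\}^k$, scaled so that $|\nu|=1$. Let $s\to0$ along a sequence on which $\nu\to\nu^*$ and the chosen $\alpha^i\to\alpha^*$. Integrating against smooth functions with compact support in $\mathcal I$ gives

$$\sum_{k=0}^L\nu_k^*\frac{d^k}{dx^k}\sum_z\alpha_z^*S_z=0$$

in the sense of distributions. A distributional solution agrees almost everywhere with a classical one, and here everywhere by right continuity. Since $|\nu^*|=1$, this contradicts LA.

**Proof of (b):** Suppose $c'_j=c_j$ almost surely for $j>m$, and put $e(a)=c'_m(a,h)-c_m(a,h)$. Then

$$Y_m(\rho,c)-Y_m(\rho,c')=e(A(m))^Tb\{V_m(\rho)\}.$$

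Take $t\ge\zeta$. By (2) and the hypothesis, (3) holds with $e=e(a)$, $w=p(a)\ne0$ and $N_z=G_z-\widetilde G_z$. Lemma A2 and DV give $e=0$. Hence $c'_m=c_m$ on $\{X>m\}$, and EX completes the induction step. ∎

**Proof of Theorem 1 and of identification in Theorem 3:** Let primes denote a second joint law that satisfies the assumptions and has the same observed law. For each member of the model, the distributions appearing in Theorem A3 are determined on $x<\kappa$ by the observed law. The primed version of (2) therefore gives the hypothesis of Theorem A3(a). So $V_m(\rho')=V_m(\rho)$ for all $m$.

By (i), $X_0$ has the law of $V_0(\rho)$. Under censoring, $\min\{V_0(\rho),\tau\}$ is observed, because censored subjects have $V_0(\rho)\ge\tau$. This proves (a).

For (b), we now have $\sum_zp'_z(a)F'_z=\sum_zp_z(a)F_z$ on $(\max(\zeta,\zeta'),\kappa)$. The $F'_z$ are linearly independent there by PD, so every $p'_z$ lies in $\mathcal P$. The second line of the primed (2) then gives the hypothesis of Theorem A3(b). Hence $c'=c$, and the two values of $E[Y_0]$ agree. ∎

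## Appendix 2: Proof of Asymptotic Normality

We prove Theorem 2 and its censored version together. For a matrix $B$ of finite rank, let $\Pi_B$ and $\Gamma_B$ project onto the orthogonal complements of its column and row spaces. We need a standard perturbation bound.

**Lemma A4:** *Let $M$ have rank $r$ and $r$th singular value at least $\sigma$. Let $B$ have rank at most $r$, with $\epsilon=\|B-M\|\le\sigma/2$. Then*

$$\|\Pi_MB\Gamma_M\|,\ \|\Pi_BM\Gamma_B\|\le2\epsilon^2/\sigma,\qquad \|\Pi_B-\Pi_M\|,\ \|\Gamma_B-\Gamma_M\|\le3\epsilon/\sigma .$$

**Proof:** By Weyl's inequality, the pseudoinverses $M^+$ and $B^+$ have operator norms at most $1/\sigma$ and $2/\sigma$. The bounds follow from

$$\Pi_MB\Gamma_M=\Pi_M(B-M)B^+(B-M)\Gamma_M,$$
$$\Pi_B-\Pi_M=\Pi_B(M-B)M^+-\{\Pi_M(B-M)B^+\}^T,$$

and from the same identities after exchanging $B$ and $M$ or transposing them. ∎

By the Weierstrass theorem, a finite signed measure on the exposures is determined by its integral of $\phi$. Likewise, the integral of $q_t$ determines a measure on $\{x\in\mathbb R:t<x\le\kappa\}$, and the integral of $q_t'$ determines a measure on $(t,\kappa)$. We use these facts without further comment.

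Let $C(\theta)=E\sum_m\Delta_m\delta_{s_m}\{M_m(H_m;\theta)\}$.

**Part 1: The zeros of $C$.** Fix a candidate with $t\le\zeta$, a month and an eligible $h$. Put $V=\min\{V_m(\psi),\kappa\}$. Let $\Lambda_a$ be the pair of measures

$$P(V\in dx\mid h,a),\qquad E[Y_m(\theta);V\in dx\mid h,a]$$

on $x>t$. The vector $\eta(a)=E[Q_m(\theta)\mid h,a]$ is an injective linear image of $\Lambda_a$, and $M=E[\phi(A(m))\eta(A(m))^T\mid h]$.

Suppose $M$ has finite rank $k$. If $M\chi=0$, then $\eta(a)^T\chi=0$ almost surely. Using a countable dense set of such $\chi$, we see that $\eta(a)$ almost surely lies in the row space of $M$. Hence

$$\Lambda_a=\sum_{i=1}^k\ell_i(a)\Lambda^i$$

for linearly independent $\Lambda^i$. The column space of $M$ is then $\{E[\phi\ell\mid h]:\ell\in\mathcal L\}$, where $\mathcal L=\mathrm{span}(\ell_i)$.

Now suppose $C(\theta)=0$. Theorem A3(a) and (R2) give $\psi=\psi^*$. At $\psi^*$, (2) and the linear independence of the $F_z$ give $\mathcal P\subset\mathcal L$. So the rank is at least $r_m$ by FR, and $s_m\ge r_m$. If $\mathbf s=\mathbf r$, then $\mathcal L=\mathcal P$, and Theorem A3(b) and (R2) give $\beta=\beta^*$.

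By (2), the candidate $(\zeta,\mathbf r)$ has $C(\theta^*)=0$. In either list, the first candidate for which $C$ has a zero is therefore some $(t^*,\mathbf r)$ with $t^*\le\zeta$. Its only zero is $\theta^*$. For this candidate, $M=M_m(h;\theta^*)$ has rank $r_m$ and column space $\{E[\phi p\mid h]:p\in\mathcal P\}$. Define

$$
\begin{gathered}
D_{mk}=\Pi_M\,\partial_{\theta_k}M_m(H_m;\theta^*)\,\Gamma_M,\\
\Psi_k=\sum_m\Delta_m\langle D_{mk},\Phi_m(\theta^*)\rangle,\qquad
\Omega_{kl}=E\sum_m\Delta_m\langle D_{mk},D_{ml}\rangle .
\end{gathered}\tag{5}
$$

Then $E\Psi=0$ because $\Pi_MM=0$, and $\Psi$ has finite variance by (R1).

**Part 2: $\Omega$ is positive definite.** Suppose $v^T\Omega v=0$, and let a dot denote the derivative in direction $v$ at $\theta^*$. Then $\Pi_M\dot M\Gamma_M=0$ for every $m$ and eligible $h$. We show by backward induction that $I(X>m)\dot\rho_m=0$ and $\dot c_m=0$ almost surely. Then $v=0$ by (R2).

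Suppose this holds for later months. Write $A=A(m)$, $V=V_m(\psi^*)$ and $q=q_{t^*}$. Then $\dot V=\dot\rho_m\min(X-m,1)$, which equals $\dot\rho_m$ when $V>\bar\rho$.

Let $\xi$ be orthogonal to the column space of $M$. Then $\xi^T\dot M$ lies in the row space, so it equals $\widetilde\xi^TM$ for some $\widetilde\xi$. Put $g=\xi^T\phi$ and $\widetilde g=\widetilde\xi^T\phi$. The first block of this equality reads

$$E[g(A)\dot Vq'(V)\mid h]=E[\widetilde g(A)q(V)\mid h]=\int q'(x)\,E[\widetilde g(A)S(x\mid A)\mid h]\,dx .$$

The measures integrated against $q'$ on the two sides must agree. On $(\max(\zeta,\bar\rho),\kappa)$, (2) turns this into

$$\sum_zE[g\dot\rho_mp_z\mid h]\,F_z(dx)=\sum_zE[\widetilde gp_z\mid h]\,S_z(x)\,dx .$$

By FR, every coefficient on both sides is zero.

The coefficients on the left vanish for every such $\xi$. So $E[\phi\dot\rho_mp_z\mid h]$ lies in the column space, which means $\dot\rho_mp_z\in\mathcal P$. Thus $\dot\rho_m(a,h)p(a)=Bp(a)$ for an $r_m\times r_m$ matrix $B$ not depending on $a$. Since $p(a)\ne0$, $\dot\rho_m(a,h)$ is an eigenvalue of $B$ and takes at most $r_m$ values. By DV it is zero.

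The vanishing of the coefficients on the right makes $\widetilde\xi$ orthogonal to the column space. Hence $\xi^T\dot M=0$. We now have $\dot Y_m=-\dot c_m^Tb(V)$, so the second block gives

$$E[g(A)\,\dot c_m^Tb(V)\,q(V)\mid h]=0 .$$

The measures $\dot c_m(a,h)^Tb(x)\sum_zp_z(a)F_z(dx)$ on $(\zeta,\kappa)$ lie in a finite-dimensional space. By the last display, their coordinates, as functions of $a$, are orthogonal to every such $g$. They therefore lie in $\mathcal P$. So (3) holds with $e=\dot c_m(a,h)$, $w=p(a)$ and suitable $N_z$. Lemma A2, DV and EX give $\dot c_m=0$.

**Part 3: Selection and the preliminary rate.** Let $\epsilon_n=o_p(n^{-1/4})$ be $1/n$ plus the largest error in (R4). Let $C_n$ be $\widehat C$ with $M_m$ in place of $\widehat M_m$. Since $\delta_s$ is 1-Lipschitz, $\sup|\widehat C-C_n|\le(K+1)\epsilon_n$. The summands of $C_n$ are bounded and Lipschitz in $\theta$, so $C_n\to C$ uniformly in probability.

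Each of the finitely many candidates before $(t^*,\mathbf r)$ has $\min C>0$, and is rejected with probability tending to one. For $(t^*,\mathbf r)$ we have $C_n(\theta^*)=0$, so it is accepted with probability tending to one. It follows that $C_n(\widetilde\theta)=O_p(\epsilon_n)$ and, by Part 1, that $\widetilde\theta$ is consistent.

For a small matrix $N$, a best rank-$r_m$ approximation $B$ to $M+N$ has $\|B-M\|\le2\|N\|$. With $\sigma$ the bound in (R3), Lemma A4 gives

$$\delta_{r_m}(M+N)\ge\|\Pi_M(M+N-B)\Gamma_M\|\ge\|\Pi_MN\Gamma_M\|-8\|N\|^2/\sigma .$$

By Taylor's theorem and (R1), for small $v$,

$$C_n(\theta^*+v)\ge\mathbb P_1\sum_m\Delta_m\Big\|\sum_kv_kD_{mk}\Big\|-O(|v|^2).$$

The first term converges, uniformly on the unit sphere, to a function that is a norm by Part 2. Hence $|\widetilde\theta-\theta^*|=O_p(\epsilon_n)$.

**Part 4: The final step.** The approximation in Step 2 is within $O_p(\epsilon_n)$ of $M=M_m(h;\theta^*)$, uniformly in $h$. By Lemma A4, $\widehat\Pi$ and $\widehat\Gamma$ are uniformly consistent and

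$$\sup_h\|\widehat\Pi M\widehat\Gamma\|=O_p(\epsilon_n^2).$$

The difference quotient in Step 2 has error $O_p(n^{1/4}\epsilon_n+n^{-1/4})$. So $\sup_h\|\widehat D_{mk}-D_{mk}\|=o_p(1)$.

Condition on the first half of the sample. The mean of $\widehat\Psi_k(\theta^*)$ is

$$E\sum_m\Delta_m\langle\widehat D_{mk},\widehat\Pi M\widehat\Gamma\rangle=O_p(\epsilon_n^2)=o_p(n^{-1/2}),$$

and the second moment of $\widehat\Psi(\theta^*)-\Psi$ is $o_p(1)$. By Chebyshev's inequality,

$$\mathbb P_2\widehat\Psi(\theta^*)=\mathbb P_2\Psi+o_p(n^{-1/2}).$$

Also $\widehat\Omega=\mathbb P_2\partial_\theta\widehat\Psi(\widetilde\theta)$ tends to $\Omega$ in probability, because $\langle D_{mk},\partial_{\theta_l}M\rangle=\langle D_{mk},D_{ml}\rangle$. Expanding $\mathbb P_2\widehat\Psi(\theta^*)$ about $\widetilde\theta$ gives

$$
\widetilde\theta-\widehat\Omega^{-1}\mathbb P_2\widehat\Psi(\widetilde\theta)-\theta^*
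=-\widehat\Omega^{-1}\mathbb P_2\widehat\Psi(\theta^*)+O_p(\epsilon_n^2)
=-\Omega^{-1}\mathbb P_2\Psi+o_p(n^{-1/2}).
$$

Averaging over the two halves gives the expansion of $\widehat\theta$. The expansion of $\widehat\mu$ follows from Taylor's theorem, (R1) and $E[Y_0(\theta^*)]=E[Y_0]$. The central limit theorem completes the proof. ∎
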